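# Cooperation under Private Observation Errors in Smooth Revision Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a revision game, players adjust their prepared actions at Poisson times before a deadline, and only the last actions count. The known cooperative strategies, Grim Trigger and Limited Retaliation, need everybody to agree on whether a deviation has occurred. We remove this assumption. Each observation of an opponent is privately and independently replaced by a random draw with probability $\varepsilon$, and there is no communication. We consider $n$-player games with smooth payoffs, a nondegenerate Nash equilibrium, and an invertible externality matrix that permits a first-order Pareto improvement. First, for every $\varepsilon<1$ and every horizon, we construct an exact pure equilibrium that gives each player more than her Nash payoff. Second, when externalities are positive, every admissible plan that Grim Trigger sustains under perfect observation is a limit of exact equilibrium outcomes as $\varepsilon\to0$. Admissibility essentially means that the plan is continuous almost everywhere and tempts players only to cooperate less. The horizon and the arrival rate stay fixed. The second result covers the optimal symmetric trigger plans of linear Cournot and Bertrand duopolies, where the trigger strategies themselves fail at every positive error rate.

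## 1 Introduction

### 1.1 Background and Related Works

Traders before a market opens, firms before production starts, and candidates before an election all react to each other's provisional choices. Kamada and Kandori [11] modeled such situations as revision games. They showed that Grim Trigger (GT) can sustain cooperation although the game is played only once, and they found the optimal symmetric trigger plan. Mikami [15] recently corrected and extended their criterion for cooperation. Both works assume that prepared actions are observed perfectly.

Hao, Shi, Su and An [9] introduced Limited Retaliation (LR) strategies, which punish for a while and then forgive. Their aim was cooperation that withstands action and observation errors. However, their equilibrium constraint is derived for the game without errors, and errors enter through simulations. This leaves open whether rational players who may misread each other can cooperate at all. Other work studies asynchronous revisions [6], equilibrium existence with imperfect information [16], and noisy scouting in coordination games [13]. To our knowledge, cooperative equilibria have not been constructed for the model of [11] with private monitoring.

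Private errors raise a difficulty that goes back to Bagwell [1]. A player who expects cooperation attributes a bad reading to her own error, and so she may have no reason to retaliate. For repeated games, general answers are known when players become arbitrarily patient [10, 19]. Revision games have no such limit. However long the horizon is, the last revision typically occurs within a time of order $1/\lambda$ of the deadline, where $\lambda$ is the arrival rate. Moreover, all cooperation rests on the final instants, when the available punishments tend to zero.

### 1.2 Intuition and Contribution

Near a Nash equilibrium, a player's action has a first-order effect on the others and only a second-order effect on herself. This drives cooperation in [2, 11]. We use it to let players pay each other small amounts on the basis of private readings. These payments are too small to deter large deviations. They are, however, large enough to turn approximate indifference into exact indifference, and that is what credible retaliation needs.

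Our contributions are as follows. Assumptions (A1)–(A3) are stated in Section 2.

1. **Cooperation at every error rate (Theorem 1).** In smooth nondegenerate games, (A1)–(A2), an explicit pure profile is an exact equilibrium for any given $\varepsilon<1$. It makes every player better off than the Nash equilibrium.

2. **Robustness of trigger outcomes (Theorem 2).** If externalities are also positive, (A3), every admissible GT plan is approximated by exact equilibria for all small $\varepsilon$. Payoffs may be asymmetric and nonseparable, and actions may be substitutes or complements. This is the main result. It needs new strategies, since GT and LR can fail at every positive error rate (Proposition 1).

3. **The exact welfare limit (Theorem 3).** In the Prisoner's Dilemma of [9], the best average payoff over all equilibria converges to the perfect-observation optimum as $\varepsilon\to0$. For uniform noise, a closed-form strategy attains this limit.

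Several ideas come from repeated games. Theorem 1 constructs a belief-free equilibrium in the spirit of [7, 17], using strategies related to equalizers [5, 8, 14]. Randomizing so that bad readings become believable is due to Sekiguchi [18]; see also [3]. Bhaskar and van Damme [4] soften punishments with a public lottery to make such randomization optimal. Hörner and Olszewski [10] treat continuation values as transfers and determine play at erroneous histories by a fixed point.

The new difficulty is that our transfers must be generated in an arbitrarily short final interval, so they are much smaller than the deviation gains. Actions and time are also continuous, and a deviator can imitate an error.

## 2 Revision Game Model

### 2.1 Game Setting

There are $n\ge2$ players. Player $i$ chooses from a compact nondegenerate interval $A_i\ni0$. The payoff $\pi:A=\prod_iA_i\to\mathbb R^n$ is $C^2$, and $\pi(0)=0$. Let $B_{ij}=\partial\pi_i/\partial a_j(0)$ be the *externality matrix*. All norms are supremum norms or the induced operator norms.

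- **(A1)** $B_{ii}=0$, and there is $\mu>0$ with $\pi_i(a_i,0)\le-\mu a_i^2$ for all $i$ and $a_i$. Thus $0$ is a nondegenerate Nash equilibrium.
- **(A2)** $B$ is invertible, and some $\bar\theta$ in the interior of $A$ has $(B\bar\theta)_i>0$ for all $i$.
- **(A3)** $\pi_i$ is nondecreasing in $a_j$ for all $j\ne i$.

If $0$ is interior to $A$, the second half of (A2) follows from the first. We do not need (A3) for Theorem 1.

The standard two-player examples have the form

$$\pi_i(a)=\xi a_j-a_i^2+\zeta a_ia_j,\qquad \xi>0. \tag{1}$$

The Prisoner's Dilemma of [9] has $\xi=2$, $\zeta=0$ and $A_i=[0,1]$. Up to scale, linear Cournot duopoly has $\zeta=-1$, with $a_i$ the reduction of output from its Nash level. Linear differentiated Bertrand duopoly has $0<\zeta<1$, with $a_i$ the increase of price over its Nash level. In the duopolies we take a compact interval of nonnegative outputs or prices that contains the Nash and collusive levels in its interior. All three games satisfy (A1)–(A3).

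We write $t$ for the time remaining until the deadline. Players choose actions simultaneously at $t=T$, and again at each arrival of a publicly observed Poisson process of rate $\lambda$. They receive $\pi$ of the last profile chosen. Let $t^*$ be the remaining time at the last decision.

After a profile $a$ is chosen, player $i$ privately sees $y_i\in A$. Here $y_{ii}=a_i$, and for $j\neq i$ her *reading* is

$$y_{ij}=\begin{cases}a_j&\text{with probability }1-\varepsilon,\\ \text{a draw from }\nu_j&\text{with probability }\varepsilon.\end{cases}$$

The second case is an *error*, and the player is not told whether it occurred. Each $\nu_j$ is a fixed distribution with full support on $A_j$. Errors and draws are independent across ordered pairs of players and across decisions.

### 2.2 Equilibrium Concept

A private history of player $i$ lists the decision times so far and the profiles she has seen. A strategy maps private histories measurably to distributions over actions.

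**Definition 1 (Equilibrium).** An *equilibrium* is a perfect Bayesian equilibrium in the following sense. At every private history, the player's continuation strategy is optimal given her belief about the others' histories. Beliefs obey Bayes' rule wherever it applies, including after her own deviations.

A *plan* is a measurable map $x:[0,T]\to A$. Let $G_i(a)=\max_{a_i'}\pi_i(a_i',a_{-i})-\pi_i(a)$. Under perfect observation, GT sustains $x$ exactly when

$$G_i(x(t))\,e^{-\lambda t}\le\int_0^t\pi_i(x(s))\,\lambda e^{-\lambda s}\,ds\qquad\text{for all }i,t. \tag{2}$$

This is the constraint of [11]. The LR constraint of [9] integrates over a shorter interval, so it implies (2) whenever the plan's payoffs are nonnegative.

### 2.3 Trigger Strategies under Private Errors

An LR player with coefficient $k$ follows $x$ until she sees a departure from it at some time $t$. She then plays $0$, ignoring her readings, until the remaining time is $(1-k)t$, and afterwards resumes the plan. GT is the case $k=1$. Bagwell's argument applies to both.

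**Proposition 1.** *Let $n=2$, let (A1) hold with $0$ interior, and suppose $\partial^2\pi_1/\partial a_1\partial a_2$ never vanishes. Let $k\in(0,1]$, and let $x$ be a symmetric plan that is nonzero on a subset of $((1-k)T,T)$ of positive measure. Then for every $\varepsilon\in(0,1)$, the corresponding LR or GT profile is not a Nash equilibrium.*

*Proof.* With positive probability, player 1 misreads the initial action and the first revision occurs at a time $s\in((1-k)T,T)$ with $x(s)\ne0$. She is then told to play $0$. Her reading is independent of player 2's. Hence player 2 plays $x_2(s)$ with some probability $w\ge1-\varepsilon$, and $0$ otherwise.

All actions $a_1\neq x_1(s)$ have the same effect on player 2's later behavior. The derivative of $w\pi_1(a_1,x_2(s))+(1-w)\pi_1(a_1,0)$ at $a_1=0$ is nonzero. So player 1 gains by moving slightly away from $0$ and continuing as if she had not. ∎

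## 3 Equalizer Strategies

### 3.1 Formalization of Equalizer Strategies

Fix $r_0>0$ with $\Theta:=\bar\theta+[-r_0,r_0]^n\subset A$. Each player $j$ will keep a private *state* $\theta_j\in\Theta_j$. The first lemma lets the players steer $B\theta$ in expectation without sharing their readings. Put

$$\kappa(\varepsilon)=\frac{r_0}{\|B^{-1}\|}\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^{n-1}.$$

**Lemma 1 (Payments).** *For every measurable $\tau:A\to\mathbb R^n$ with $\|\tau\|\le\kappa(\varepsilon)$, there are measurable maps $\Phi_j[\tau]:A\to\Theta_j$ such that*

$$\mathbb E\big[\Phi_j[\tau](y_j)\mid a\big]=\bar\theta_j+(B^{-1}\tau(a))_j\qquad\text{for all }a\in A.$$

*Proof.* Let $E_l$ be the operator that integrates coordinate $l$ against $\nu_l$. These operators are commuting projections of norm one. The map $f\mapsto\mathbb E[f(y_j)\mid a]$ equals $\prod_{l\ne j}((1-\varepsilon)I+\varepsilon E_l)$. Its inverse is $\prod_{l\ne j}\frac{I-\varepsilon E_l}{1-\varepsilon}$, which has norm at most $(\frac{1+\varepsilon}{1-\varepsilon})^{n-1}$. Apply this inverse to $(B^{-1}\tau)_j$ and add $\bar\theta_j$. ∎

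The payments will cancel the nonlinear part $R(a)=\pi(a)-Ba$ of the payoffs.

**Lemma 2 (Remainder).** *There is $M>0$ such that, for all $u\in[0,1]$ and all $i$,*

$$|R_i(a)|\le Mu^2\ \text{ if }a\in u\Theta,\qquad R_i(a)\le Mu^2\ \text{ if }a_{-i}\in u\Theta_{-i},\ a_i\in A_i.$$

*Proof.* The first bound is Taylor's theorem. For the second, (A1) and the mean value theorem in $a_{-i}$ give a constant $M_0$ with

$$R_i(a)\le-\mu a_i^2+M_0\|a_{-i}\|\big(|a_i|+\|a_{-i}\|\big)\le\Big(M_0+\frac{M_0^2}{4\mu}\Big)\|a_{-i}\|^2.\qquad∎$$

Fix $0<c\le\lambda\kappa(\varepsilon)/(2M)$ and define

$$u(t)=\min(ct,1),\qquad U(t)=\lambda\int_0^tu(s)\,ds,\qquad J(t)=\int_0^tu(s)\lambda e^{-\lambda s}ds.$$

Then $u^2/U\le2c/\lambda$, so $Mu(t)^2\le\kappa(\varepsilon)U(t)$. Let $R^t$ be $R$ with each coordinate truncated to $[-Mu(t)^2,Mu(t)^2]$.

**Definition 2 (Equalizer Strategy).** Player $j$ starts in state $\bar\theta_j$. At a decision at time $t$ she plays $u(t)\theta_j$. After seeing $y_j$, she replaces her state by $\Phi_j[-R^t/U(t)](y_j)$.

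The strategy is pure, and each new observation erases all earlier ones.

### 3.2 Equilibrium Condition

Define

$$W_i(t,\theta)=e^{-\lambda t}u(t)(B\theta)_i+(B\bar\theta)_iJ(t).$$

Since $B_{ii}=0$, this does not depend on $\theta_i$.

**Theorem 1 (Cooperation at Every Error Rate).** *Assume (A1) and (A2), and let $\varepsilon<1$. Suppose the opponents of player $i$ use equalizer strategies from a decision at time $t$ onward, and the states are $\theta\in\Theta$. Then no strategy gives $i$ more than $W_i(t,\theta)$, even if she is told their states, and her equalizer strategy gives exactly this value.*

*Consequently, for every $T>0$, the equalizer profile is an equilibrium with payoffs*

$$(B\bar\theta)_i\big[e^{-\lambda T}u(T)+J(T)\big]>0.$$

*Proof.* Integration by parts gives $\int_0^t\lambda e^{-\lambda(t-s)}J(s)ds=J(t)-e^{-\lambda t}U(t)$. Hence, for any states $\theta'$,

$$\int_0^t\lambda e^{-\lambda(t-s)}W_i(s,\theta')\,ds=e^{-\lambda t}U(t)\big(B(\theta'-\bar\theta)\big)_i+(B\bar\theta)_iJ(t). \tag{3}$$

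Let $i$ play $a_i$ against $a_{-i}=u(t)\theta_{-i}$, and let $\theta'$ be the updated states. By (3) and Lemma 1,

$$\begin{aligned}e^{-\lambda t}\pi_i(a)+\mathbb E\int_0^t\lambda e^{-\lambda(t-s)}W_i(s,\theta')\,ds&=e^{-\lambda t}\big[\pi_i(a)-R_i^t(a)\big]+(B\bar\theta)_iJ(t)\\&=W_i(t,\theta)+e^{-\lambda t}\big[R_i(a)-R^t_i(a)\big].\end{aligned}$$

By Lemma 2, the last bracket is nonpositive, and it vanishes for $a_i\in u(t)\Theta_i$.

Consider the sequence that equals $W_i$ at successive decisions and equals the realized payoff after the last one. It is a bounded supermartingale under any strategy of $i$, and a martingale under her equalizer strategy. There are almost surely finitely many decisions, so bounded convergence proves the first claim. That claim holds for all states of the opponents, and therefore for all beliefs. ∎

## 4 Calibrated Retaliation Strategies

The equalizers above may sustain much less than GT does under perfect observation. We now use them only in a short endgame, and recover the whole GT outcome before it.

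**Definition 3 (Admissible Plan).** A plan $x$ is *admissible* if it is continuous at $T$ and at almost every $t$, and if for all $i$ and $t$,

$$x_i(t)\ge0,\qquad \pi_i(a_i,x_{-i}(t))\le\pi_i(x(t))\ \text{ whenever }a_i\ge x_i(t).$$

**Theorem 2 (Robustness of Trigger Outcomes).** *Assume (A1)–(A3), and fix $T$, $\lambda$ and $(\nu_j)$. Let $x$ be an admissible plan satisfying (2). For every $\alpha>0$ there is $\varepsilon_0>0$ such that, for each $\varepsilon\in(0,\varepsilon_0)$, some equilibrium satisfies*

$$\Pr\big(\|\text{final action profile}-x(t^*)\|\le\alpha\big)\ge1-\alpha.$$

*In particular, the GT payoff vector $\mathbb E\,\pi(x(t^*))$ is a limit of equilibrium payoff vectors as $\varepsilon\to0$.*

This section defines the strategies, and Section 5 proves the theorem. The parameters are chosen in the order $t_1,K,\rho,p,\varepsilon$.

### 4.1 Piecewise Constant Plan

Assume $\varepsilon\le\frac12$ and take $c=\lambda\kappa(\frac12)/(2M)$, so that $U$ does not depend on $\varepsilon$. Fix $t_1\in(0,T)$. We call $(0,t_1]$ the *endgame* and put

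$$\delta=\kappa(\tfrac12)\,U(t_1)/3>0.$$

Let $\Delta=(T-t_1)/K$ and $q=\lambda\Delta$. For $0\le m<K$, a revision in the slot $(t_1+m\Delta,\,t_1+(m+1)\Delta]$ has *level* $m$. The initial decision has level $K$. The target at level $m$ is $x^m=x(m\Delta)$. Define recursively

$$S_i^m=q\sum_{l<m}v_i^l,\qquad v_i^m=\pi_i(x^m)+\delta+S_i^m.$$

**Lemma 3.** *For all large $K$, and all $i$ and $m$,*

$$G_i(x^m)\le S_i^m+\delta,\qquad 0\le q\,v_i^m\le\delta.$$

*Proof.* Solving the recursion gives $S_i^m=q\sum_{l<m}(1+q)^{m-1-l}(\pi_i(x^l)+\delta)$. Drop the nonnegative terms in $\delta$. Since $x$ is bounded and continuous almost everywhere, the remaining Riemann sum differs from

$$\int_0^{m\Delta}\lambda e^{\lambda(m\Delta-s)}\pi_i(x(s))\,ds$$

by an amount tending to zero uniformly in $m$. By (2), this integral is at least $G_i(x^m)$. This proves the first inequality.

It follows that $v_i^m\ge\pi_i(x^m)+G_i(x^m)\ge\pi_i(0,x^m_{-i})\ge0$, where the last step uses (A3). Finally, $v_i^m\le(\|\pi\|+\delta)e^{\lambda T}$, while $q\to0$. ∎

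Fix such a $K$.

### 4.2 Labels and Retaliation Windows

Choose $\rho>0$ so that $\|a-a'\|\le\rho$ implies $\|\pi(a)-\pi(a')\|\le\delta$. At each level $m$, we partition $A_i$ into finitely many *labels*. Each label $b_i$ has a *nominal action* $\hat b_i$ within $\rho$ of all its points.

- Choose two distinct points that are not atoms of $\nu_i$, one within $\rho$ of $x_i^m$ and one within $\rho$ of $0$. They form the singleton labels $\mathsf C$ and $\mathsf N$, with nominal actions $x_i^m$ and $0$.
- Cut $A_i$ into finitely many nondegenerate intervals of length at most $\rho$, and remove those two points. Each resulting set is an *interval label*, with the interval's midpoint as its nominal action. It has positive $\nu_i$-measure.

The *gain* of a label is $g(b_i)=\pi_i(\hat b_i,x^m_{-i})-\pi_i(x^m)$. An interval label is *tempting* if its gain is positive, and *idle* otherwise. The *proper* labels are $\mathsf C$ and the tempting labels. By admissibility,

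$$\hat b_i\le x_i^m\quad\text{for every proper label }b_i. \tag{4}$$

Each label gets a *window* $\ell(b_i)\in\{0,\dots,m\}$. The label provokes retaliation if the next revision occurs at most $\ell(b_i)$ levels lower. The associated loss is

$$P(b_i)=q\sum_{l=m-\ell(b_i)}^{m-1}v_i^l.$$

Set $\ell=0$ for $\mathsf C$ and for idle labels, and $\ell=m$ for $\mathsf N$. For a tempting label, take the smallest window with $P\ge g-\delta$. By Lemma 3 it exists, and

$$g(b_i)-\delta\le P(b_i)\le g(b_i). \tag{5}$$

Thus the expected retaliation matches the temptation up to $\delta$.

### 4.3 Formalization of the Strategies

A *label history* $h$ consists of the levels $K=m_0>\dots>m_d$ visited so far, the last being the current one, and the label profiles $b^0,\dots,b^{d-1}$ that a player has seen. An entry $b^r_j$ is a *trigger* if $m_r-m_{r+1}\le\ell(b_j^r)$. The history is *hostile* if it contains a trigger, and *calm* otherwise. It is *regular* if it is calm and all its entries are proper.

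Define the intended payment to player $i$ by

$$\psi_i(h,b)=\begin{cases}\delta+P(b_i)-g(b_i)+\gamma_i(h,b_i)&h\text{ calm},\ b_i\text{ proper},\\ 0&h\text{ hostile},\ b_i=\mathsf N,\\ -\delta&\text{otherwise}.\end{cases}$$

The *corrections* $\gamma_i(h,b_i)\in[-\delta,\delta]$ will be chosen later. They are zero unless $h$ is regular and $b_i$ is tempting. For an action profile $a$ with label profile $b$, put

$$\tau^h(a)=\pi(\hat b)-\pi(a)+\psi(h,b).$$

By (5), $\|\tau^h\|\le3\delta$. So Lemma 1 applies to $\tau^h/U(t_1)$.

**Definition 4 (Calibrated Retaliation).** Given a rule for choosing labels, player $j$ acts as follows.

1. Before the endgame, she chooses a label on the basis of her label history $h_j$. For an interval label, she draws her action from $\nu_j$ conditioned on that label. After seeing $y_j$, she sets $\theta_j=\Phi_j[\tau^{h_j}/U(t_1)](y_j)$.
2. In the endgame, she follows the equalizer strategy from her current state.
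3. As an exception, once a second revision falls in the same slot (a *collision*), she plays $0$ until the deadline.

### 4.4 Reduction to a Finite Game

The *label game* is the following finite game with perfect recall. It starts at level $K$, and each lower level is visited independently with probability $q/(1+q)$. At visited levels, players choose labels and see the labels of their readings. Let $b$ be the last label profile chosen, and let $(h_j)$ be the histories at which it was chosen. Player $i$ receives

$$\pi_i(\hat b)+\Psi_i,\qquad \Psi_i=\sum_{j\ne i}B_{ij}\big(B^{-1}\psi(h_j,b)\big)_j. \tag{6}$$

If all opponents use the same function $\psi(h,\cdot)$, then $\Psi_i=\psi_i(h,b)$, because $B_{ii}=0$. This happens when their histories coincide, and also when their histories are all hostile.

**Lemma 4.** *A sequential equilibrium [12] of the label game, implemented by Definition 4, is an equilibrium of the revision game.*

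*Proof.* After a collision, playing $0$ is optimal by (A1) and pays $0$. In the endgame, Theorem 1 applies.

Consider a decision at time $t$ and level $m$, with no collision so far. Fix a list of $d\ge0$ lower levels. The arrivals in $(t_1,t)$ consist of exactly one in each listed slot with probability $e^{-\lambda(t-t_1)}q^d$. Every pattern not of this form contains a collision.

Let $a$ be the last profile before the endgame and $\theta$ the resulting states. By (3), the expected payoff on entering the endgame is

$$e^{-\lambda t_1}\big[\pi_i(a)+U(t_1)(B(\theta-\bar\theta))_i\big]+(B\bar\theta)_iJ(t_1).$$

By Lemma 1, the bracket has conditional expectation (6). In the label game, the same list has probability $(1+q)^{-m}q^d$. So the two objectives agree up to a positive affine transformation.

The finer information and choices of the revision game are of no use to player $i$, for three reasons.

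- Given the list, the arrival times are independent and uniform in their slots, and the opponents ignore them.
- Given all chosen and observed labels, a reading in an interval label has law $\nu_j$ conditioned on that label, whether or not it is an error.
- The position of $i$'s action inside its label affects neither (6) nor the labels the others see.

So these details can serve only as private randomization. Use the label game's beliefs about labels. Optimality in the label game then gives optimality in the revision game. ∎

## 5 Equilibrium Computation

### 5.1 Choice of Labels

Take $p\in(0,\frac12)$ so small that $p$ times the number of labels of any player at any level is at most $\frac12$. We prescribe player $i$'s behavior at three kinds of history.

| History | Description | Behavior |
|---|---|---|
| Regular | Calm, and all entries are proper | Each tempting label with probability $p$; otherwise $\mathsf C$ |
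| Blurred | Calm, her own entries are proper, and some reading is idle | A distribution $\beta_i(h)$ on proper labels, to be determined |
| Triggered | The last profile contains $\mathsf N$; or the history is hostile and its predecessor is regular or blurred | $\mathsf N$ |

A player who follows this table never leaves these three classes, whatever she sees. She chooses proper labels while her history is calm, and $\mathsf N$ once it is hostile. She never chooses an idle label. Behavior at the remaining histories is specified at the end.

Let $\Gamma_m=p^{1/(m+2)}$ for $m\ge-1$. Take $p$ small enough that $\Gamma_K\le\delta$, and restrict the corrections at level $m$ to $[-\Gamma_m,\Gamma_m]$. Note that $\Gamma_{-1}=p$, and that $\Gamma_{m-1}/\Gamma_m\to0$ as $p\to0$.

Below, the constants in $O(\cdot)$ do not depend on $p,\varepsilon,\beta,\gamma$. The symbol $o(1)$ denotes a quantity that tends to zero as $\varepsilon\to0$ with $p$ fixed, uniformly in $\beta$ and $\gamma$.

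### 5.2 Beliefs

For a history $h$ of player $i$, let $h^*$ be $h$ with each idle reading replaced by $\mathsf C$.

**Lemma 5.** *Suppose the opponents follow the table. Let $h$ be regular, blurred, or triggered with no entry $\mathsf N$. Then $h$ has positive probability given $i$'s own choices. Conditional on $h$:*

*(a) with probability $1-o(1)$, the only errors made so far by any player are $i$'s idle readings;*

*(b) with probability $1-O(p)-o(1)$, every opponent has history $h^*$.*

*Proof.* Condition on the visited levels and fix $i$'s choices. Let $Z$ be the product of $\varepsilon\,\nu_j(b_j^r)$ over the idle readings $b^r_j$ in $h$.

Every strict prefix of $h^*$ is regular. So the event that the true history is $h^*$, that $i$ sees $h$, and that there are no other errors has probability at least $Zp^{nK}(1-\varepsilon)^{n^2K}$.

The opponents never choose idle labels, so $h$ forces each idle reading to be an error with that label. By independence of errors, $h$ occurs together with a further error with probability at most $Zn^2K\varepsilon$. The ratio of these two bounds proves (a).

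Now suppose there is no further error. All opponents then see the true history $h'$, which agrees with $h^*$ outside the idle positions. The probability of this scenario is a factor independent of $h'$ times the product of the opponents' choice probabilities along $h'$. If this product is positive, each strict prefix of $h'$ is regular or hostile. Compare the product for $h'\ne h^*$ with the one for $h^*$.

- At a position that is not idle, the factor is unchanged or zero.
- At an idle position, it is at most $1$, compared with at least $\frac12$.
- At the earliest position where $h'$ and $h^*$ differ, it is at most $p$, compared with at least $\frac12$.

The ratio is therefore at most $2^{nK}p$. The number of histories $h'$ does not depend on $p$ or $\varepsilon$, which proves (b). ∎

### 5.3 Incentives

We multiply continuation payoffs at level $m$ by $(1+q)^m$. A value at level $m$ is then the expectation of the current payoff (6), plus $q$ times the sum of the expected values at the possible next levels $l<m$.

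Let $Q_i(h,b_i)$ be the value to player $i$ of choosing $b_i$ at $h$ and continuing optimally. Let $Q_i^0(h,b_i)$ be the same value when all players are known to have history $h$, no further errors occur, and $\gamma=0$.

**Lemma 6.** *Let $h$ be a history at level $m$ that can arise without errors when the opponents follow the table. For every $\beta$:*

*(a) if $h$ is hostile, then $Q_i^0(h,\mathsf N)=0$, and $Q_i^0(h,b_i)\le-\delta$ for $b_i\ne\mathsf N$;*

*(b) if $h$ is calm, then $Q_i^0(h,b_i)\le v_i^m$ for proper $b_i$, and $Q_i^0(h,b_i)\le v_i^m-\delta$ for all other $b_i$;*

*(c) if $h$ is regular, then $Q_i^0(h,b_i)\ge v_i^m-O(p)$ for proper $b_i$.*

*Proof.* (a) The opponents choose $\mathsf N$ forever. At each level, $i$ receives $0$ from $\mathsf N$, and $\pi_i(\hat b_i,0)-\delta\le-\delta$ from any other label.

(b) We use induction on $m$. The opponents choose proper labels, so (4) and (A3) give $\pi_i(\hat b)\le\pi_i(x^m)+g(b_i)$. The value at a next level $l$ is $0$ if $l$ lies in the window of $b_i$. Otherwise it is at most $v_i^l$, by induction, part (a) and $v_i^l\ge0$. Therefore

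$$Q_i^0(h,b_i)\le\pi_i(x^m)+g(b_i)+\psi_i(h,b)+S_i^m-P(b_i). \tag{7}$$

For proper $b_i$, the right side equals $v_i^m$. For the other labels, $\psi_i=-\delta$ and $g-P\le\delta$. Indeed, an idle label has $g\le0=P$, while $\mathsf N$ has $P=S_i^m\ge g-\delta$ by Lemma 3. In both cases the right side is at most $v_i^m-\delta$.

(c) Let $i$ choose $b_i$, and afterwards $\mathsf C$ at calm histories and $\mathsf N$ at hostile ones. Every calm history reached is regular. If $p$ were $0$, the opponents would choose $\mathsf C$ at all of them, and by induction this strategy would attain the right side of (7). A positive $p$ changes its value by $O(p)$. ∎

Part (b) is the essential use of (A3). A deviator can blur her opponents by choosing an idle label, and we do not control their response $\beta$. Positive externalities ensure that no such response rewards her.

**Lemma 7.** *Let $h$ be a regular or blurred history of player $i$ at level $m$. Then*

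$$Q_i(h,b_i)=v_i^m+\gamma_i(h^*,b_i)+O(\Gamma_{m-1})+o(1)\qquad\text{for proper }b_i, \tag{8}$$

$$Q_i(h,b_i)\le v_i^m-\delta+O(\Gamma_{m-1})+o(1)\qquad\text{for all other }b_i. \tag{9}$$

*If $h$ is triggered, then $Q_i(h,\mathsf N)\ge-o(1)$, and $Q_i(h,b_i)\le-\delta+o(1)$ for $b_i\neq\mathsf N$. These estimates hold for any behavior outside the table and any consistent beliefs.*

*Proof.* Let $h$ be regular or blurred, so that $h^*$ is regular. By Lemma 5(b), the opponents all have history $h^*$, except with probability $O(p)+o(1)$. Future errors have probability $O(\varepsilon)$, and payoffs are bounded. So every continuation strategy has, up to $O(p)+o(1)$, the value it would have from $h^*$ without errors. In that situation, the corrections add $\gamma_i(h^*,b_i)$ at the current level and $O(\Gamma_{m-1})$ at lower levels. Since $p\le\Gamma_{m-1}$, Lemma 6 gives (8) and (9).

Now let $h$ be triggered. By the argument of Lemma 6(a), it suffices to show that all opponents are triggered with probability $1-o(1)$.

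If $h$ has no entry $\mathsf N$, then by Lemma 5(a) they all saw the trigger in $h$ with probability $1-o(1)$.

Otherwise the last profile of $h$ contains $\mathsf N$. Errors produce $\mathsf N$ with probability zero, so under consistent beliefs that label was really chosen. The opponents' errors at that decision are independent of $i$'s history. Hence they all saw it with probability at least $1-n\varepsilon$, whatever happened earlier. ∎

### 5.4 Exact Equilibrium

*Proof of Theorem 2.*

**Step 1: A fixed point.** The pairs $(\beta,\gamma)$ form a compact convex subset of a Euclidean space. At regular and blurred histories, $Q_i(h,b_i)$ does not depend on the opponents' behavior outside the table. It is continuous in $(\beta,\gamma)$, because it is a maximum over finitely many continuation strategies and $h$ has positive probability.

Map $(\beta,\gamma)$ to the set of all $(\beta',\gamma')$ with the following two properties.

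- At each blurred $h$, the distribution $\beta_i'(h)$ is supported on labels that maximize $Q_i(h,\cdot)$ among the proper labels.
- At each regular $h$ of level $m$ and for each tempting $b_i$, the number $\gamma'_i(h,b_i)$ maximizes $z\,[Q_i(h,\mathsf C)-Q_i(h,b_i)]$ over $z\in[-\Gamma_m,\Gamma_m]$.

This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point.

**Step 2: Exact indifference.** At a regular history, (8) gives

$$Q_i(h,b_i)-Q_i(h,\mathsf C)=\gamma_i(h,b_i)+O(\Gamma_{m-1})+o(1)$$

for each tempting $b_i$. Choose $p$ small, and then $\varepsilon_0$ small, so that for $\varepsilon<\varepsilon_0$ the last two terms total less than $\Gamma_m$ in absolute value at every level $m$.

If the left side were negative, the fixed point would have $\gamma_i(h,b_i)=\Gamma_m$, making the right side positive. If the left side were positive, it would have $\gamma_i(h,b_i)=-\Gamma_m$, making the right side negative. So all proper labels have exactly the same value.

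With $p$ and then $\varepsilon_0$ small enough, Lemma 7 gives two more facts. At regular and blurred histories, every proper label is strictly better than every label that is not proper. At triggered histories, $\mathsf N$ is strictly best. Hence every label used in the table maximizes $Q_i(h,\cdot)$.

**Step 3: The remaining histories.** Perturb the behavior in the table by a uniform tremble of size $\eta$, and hold it fixed. Assign a separate agent to each remaining history, and require that agent to choose every label with probability at least $\eta$. Take a Nash equilibrium among these agents. Let $\eta\to0$ along a sequence on which behavior and beliefs converge.

The limit is a consistent assessment. Its choice at each remaining history is optimal given its own continuation. Its choice at each history in the table is optimal given an optimal continuation, by Step 2. Backward induction on the level shows that it is a sequential equilibrium of the label game. By Lemma 4, it yields an equilibrium of the revision game.

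**Step 4: The outcome.** With probability at least $1-\lambda t_1-Kq^2-O(p)-O(\varepsilon)$, there is no endgame revision, no collision and no error, and everybody always chooses $\mathsf C$. The final profile is then within $\rho$ of $x(m\Delta)$, where $m$ is the last level visited and $|m\Delta-t^*|\le t_1+\Delta$.

The law of $t^*$ has an atom at $T$ and a density elsewhere. So $x$ is almost surely continuous at $t^*$. We can therefore choose $t_1$ with $\lambda t_1\le\alpha/4$ and

$$\Pr\Big(\sup_{|s-t^*|\le2t_1}\|x(s)-x(t^*)\|>\alpha/2\Big)\le\alpha/4.$$

Next choose $K$ as in Lemma 3, with $\Delta\le t_1$ and $Kq^2\le\lambda^2T^2/K\le\alpha/4$. Take $\rho\le\alpha/2$. Finally choose $p$ and $\varepsilon_0$ as in Step 2, with $O(p)+O(\varepsilon_0)\le\alpha/4$. This gives the stated probability bound. Convergence of payoffs follows from continuity of $\pi$. ∎

## 6 Social Welfare Maximization

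### 6.1 The Optimal Trigger Plan

In the three games of the form (1), the optimal symmetric GT plan is continuous and takes values between the Nash and collusive actions [11; 15, Theorem 1]. Against a planned action $x(t)\ge0$, we have $\partial\pi_i/\partial a_i=-2a_i+\zeta x(t)\le0$ for all $a_i\ge x(t)$. So the plan is admissible.

**Corollary 1.** *In these Prisoner's Dilemma, Cournot and Bertrand games, the optimal symmetric GT payoff under perfect observation is a limit of equilibrium payoffs as $\varepsilon\to0$.*

In the two duopolies, Proposition 1 shows that the GT profile itself fails for every $\varepsilon\in(0,1)$. Its outcome survives only through different strategies.

### 6.2 The Exact Limit in the Prisoner's Dilemma

Let $\pi_i=2a_j-a_i^2$ on $[0,1]^2$. The plan $x(t)=\min(\lambda t,1)$ is admissible and satisfies (2). Its payoff is

$$V^*=\begin{cases}2\lambda Te^{-\lambda T}&\lambda T\le1,\\ 2/e&\lambda T\ge1.\end{cases}$$

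**Theorem 3.** *In this game, for every $\varepsilon$, every Nash equilibrium has average payoff at most $V^*$. The supremum of average equilibrium payoffs tends to $V^*$ as $\varepsilon\to0$.*

*Proof.* By Theorem 2, only the upper bound needs proof. Fix a Nash equilibrium, and let $\omega$ be a sequence of decision times ending at $t$. Conditional on $\omega$, let $w(\omega)$ and $C(\omega)$ be the expectations of $(\pi_1+\pi_2)/2$ and $(a_1^2+a_2^2)/2$ at that decision. Write the expected average final payoff as $e^{-\lambda t}(w(\omega)+S(\omega))$. Conditioning on the next arrival gives

$$S(\omega)=\lambda\int_0^t\big(w(\omega,s)+S(\omega,s)\big)\,ds.$$

Either player can switch to $0$ forever on any measurable set of sequences of a given length. This saves her current cost and gives her a nonnegative payoff if another revision occurs. Hence $C\le S$ almost everywhere. By Jensen's inequality,

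$$w\le2\sqrt C-C\le\varphi(S),\qquad\text{where }\varphi(S)=2\sqrt{\min(S,1)}-\min(S,1)$$

is nondecreasing.

Average payoffs are at most $1$, so $S(\omega)\le S_0(t):=e^{\lambda t}-1$. Define $S_{r+1}(t)=\lambda\int_0^t(\varphi(S_r)+S_r)\,ds$. By induction, $S(\omega)\le S_r(t)$ for almost every $\omega$ of each length, including the initial one. The functions $S_r$ decrease to a nonnegative solution of $S'=\lambda(\varphi(S)+S)$ with $S(0)=0$.

The right side of this equation is $2\lambda\sqrt S$ for $S\le1$ and $\lambda(1+S)$ for $S\ge1$. Let $S^*(t)=(\lambda t)^2$ for $\lambda t\le1$, and $S^*(t)=2e^{\lambda t-1}-1$ afterwards. Every solution is zero or a delayed copy of $S^*$, so it is at most $S^*$. The average payoff is therefore at most $e^{-\lambda T}\big(\varphi(S^*(T))+S^*(T)\big)=V^*$. ∎

### 6.3 A Closed-Form Strategy

In the same game with uniform $\nu_j$, a sharper equalizer is available. Put $x(t)=(1-\varepsilon)\min(\lambda t,1)$ and $X(t)=\lambda\int_0^tx(s)\,ds$. Each player starts in state $1$ and plays $x(t)$ times her state. After reading $y$ at time $t$, she moves to the state

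$$1-\frac{\big(x(t)^2-y^2\big)_+}{2(1-\varepsilon)X(t)}.$$

This lies in $[0,1]$ because $x^2\le2(1-\varepsilon)X$. For $\lambda t\le1$ it is simply $\min(1,y/x(t))^2$.

**Proposition 2.** *With uniform noise and any $\varepsilon<1$, this profile is an equilibrium. For $\lambda T\ge1$, each player receives*

$$2(1-\varepsilon)\Big(1-\frac1e\Big)-2(1-\varepsilon)^2\Big(1-\frac2e\Big)-2\varepsilon(1-\varepsilon)^2\Big(2-\frac5e\Big).$$

*Proof.* Let $\chi(x)=2x-x^2-\frac{2\varepsilon}{3(1-\varepsilon)}x^3$, and define

$$W_i(t,\theta_j)=e^{-\lambda t}\big[2x(t)(\theta_j-1)+\chi(x(t))\big]+\int_0^t\chi(x(s))\lambda e^{-\lambda s}ds.$$

We have $\mathbb E[(x^2-y^2)_+\mid a_i]=(1-\varepsilon)(x^2-a_i^2)_+ +\frac23\varepsilon x^3$. As in the proof of Theorem 1, playing $a_i$ and continuing with value $W_i$ therefore yields

$$W_i(t,\theta_j)-e^{-\lambda t}\big(a_i^2-x(t)^2\big)_+.$$

The same martingale argument shows that every action in $[0,x(t)]$ is optimal, whatever the opponent's state. The payoff is $\mathbb E\,\chi(x(t^*))$. For $\lambda T\ge1$, the first three moments of $\min(\lambda t^*,1)$ are $1-1/e$, $2(1-2/e)$ and $3(2-5/e)$. Substituting them gives the formula. ∎

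The table evaluates this payoff at the three error rates used for the Prisoner's Dilemma in [9], here applied to private readings, and at one extreme rate.

| Error rate | 0 | 2% | 10% | 30% | 90% |
|---|---|---|---|---|---|
| Equilibrium payoff | 0.736 | 0.725 | 0.684 | 0.579 | 0.118 |
| Share of the upper bound $2/e$ | 100% | 98.6% | 92.9% | 78.7% | 16.1% |

## 7 Conclusions and Future Work

Cooperation before a deadline does not require players to agree on what has happened. Under (A1)–(A2), some cooperation is an exact equilibrium at every error rate below one. With positive externalities, every admissible trigger outcome is recovered as errors vanish.

The construction also gives limited retaliation a second role, beyond reducing the cost of mistakes. Retaliation that just offsets the temptation makes players willing to deviate occasionally. Those rare deviations make a bad reading believable, and hence make retaliation credible.

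Several questions remain. Our errors replace a reading by an independent draw, so the results do not cover additive noise. Revision times are public and simultaneous. Theorem 2 uses a fixed point and gives no rate of convergence. We also do not know whether it holds without (A3), or for equilibria whose punishments are harsher than Nash reversion.
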